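# The Number of Passes of the Condensed Nearest Neighbor Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

The condensed nearest neighbor rule memorizes a dataset by passing over it repeatedly and storing every point that it misclassifies. When Hart introduced the rule in 1968, he asked for the expected number of passes on random data. For overlapping classes, we know of no earlier bound better than the sample size $n$. This paper gives four results on the question. First, on the real line every randomly ordered dataset needs $O(\ln n/\ln\ln n)$ passes in expectation. Second, in the plane a randomly ordered, linearly separable dataset can need $\Omega(n)$ passes, and samples from one fixed distribution can need $n^{1-o(1)}$. Third, any overlap of the classes forces $\Omega(\ln n/\ln\ln n)$ passes on the line and $\Omega(\ln n)$ passes in higher dimensions. Finally, for densities bounded above and below, $\Theta(\ln n)$ is the exact order in every dimension $d\ge2$ in two regimes: weak label noise on separated classes, and strong label noise. The upper bound for intermediate noise in dimension $d\ge2$ remains open.

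## 1 Introduction

The nearest neighbor rule [6] keeps its whole training set. The condensed nearest neighbor (CNN) rule of Hart [13] keeps a subset that still classifies every training point correctly. It scans the data in a fixed order, stores each point that the current store misclassifies, and repeats the scan until nothing is added. One pass is not enough, because a newly stored point can spoil the prediction at a point that was accepted earlier.

Hart ended his note with three theoretical questions, to be answered under suitable assumptions on the data distribution. The first asks for the expected number of passes before termination. The other two concern the size and the risk of the output. This paper studies the first question.

Let $T$ be the number of passes that store a point. Clearly $T\le n$, which gives the familiar cubic bound on the running time [11]. If the data are bounded and the classes are a positive distance apart, then $T$ is bounded independently of $n$ (see Section 2). Such bounds say nothing when the classes overlap, because a constant fraction of the sample is then stored.

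First, we bound the number of passes on the line, with no assumption on the data.

**Theorem 1.1** (Informal; see Section 4). *For every randomly ordered dataset in $\mathbb R$, $\mathbb ET=O(\ln n/\ln\ln n)$.*

Second, we show that from dimension two onward, randomness alone gives almost no improvement on the trivial bound.

**Theorem 1.2** (Informal; see Section 5). *In $\mathbb R^2$, there is a linearly separable dataset with $\mathbb ET=\Omega(n)$ under a random order. There is also a fixed distribution whose i.i.d. samples have $\mathbb ET=\Omega(n/\ln^4n)$.*

Third, we give a lower bound that holds whenever the classes overlap somewhere.

**Theorem 1.3** (Informal; see Section 6). *For overlapping classes, $\mathbb ET=\Omega(\ln n/\ln\ln n)$ if $d=1$, and $\mathbb ET=\Omega(\ln n)$ if $d\ge2$.*

For example, two Gaussian classes on the line need $\Theta(\ln n/\ln\ln n)$ passes, whatever their means and variances.

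Finally, we match the lower bound in higher dimensions at both ends of the noise range.

**Theorem 1.4** (Informal; see Section 7). *Let $d\ge2$ and let the density be bounded above and below on a union of disjoint cubes. Then $\mathbb ET=\Theta(\ln n)$ in each of the following cases.*

*(1) Each cube carries one class, and labels are flipped at a small positive rate.*

*(2) The conditional label probabilities are close to $1/2$, with an arbitrary decision boundary.*

**Main Contributions.**

- We answer Hart's question up to constants on the line, both in the worst case and for each distribution with overlapping classes.
- We answer its distribution-free form in every dimension $d\ge2$, up to a factor $O(\ln^2n)$. For shuffled datasets the answer is exact up to constants.
- We determine the order $\ln n$ for two families of noisy distributions in every dimension $d\ge2$. One proof rests on the observation that a late cascade of insertions, read backward, is a greedy walk.

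## 2 Related work

**Nearest neighbor condensation.** Finding a smallest consistent subset is NP-hard [17], and Gottlieb, Kontorovich and Nisnevitch [12] give approximation and hardness results. Alternatives to Hart's rule are proposed and analyzed in [2, 11]. The first pass of the rule is essentially the algorithm IB2 [1]. Risk bounds for condensed rules are treated in [9, Chapter 19]. Closest to our question is Christiansen [5], who bounds the number of insertions, and hence of passes, through a margin in a kernel feature space.

**Memorization of separated data.** Kulkarni and Posner [15] bound the mistakes of the nearest neighbor rule on separated classes by a covering argument. Dasgupta and So [8] localize it with mutually-labeling sets. Yu, Gao, Zhang and Miao [18, Theorems 4.3 and 7.3] use packings and covers at the scale of the distance to the opposite class to bound the size and sample complexity of memorization networks.

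The same packing argument applies to Hart's rule. If the classes are at distance $c$, stored points are pairwise at distance at least $c$, so on a bounded domain $T$ is bounded. We apply this argument to the points that are far from every flipped label in the proof of Theorem 7.1.

**Dependency chains.** Bounding a number of rounds by excluding long dependency chains is a standard method, used for example for random greedy independent sets [10]. Chains in Poisson processes are counted by first moments in [7], and the greedy walk is discussed in [3]. Lemma G.2 is in the spirit of Kesten's pattern theorem [14].

## 3 Notation

Distances are Euclidean, and $B(x,r)$ is the open ball. The letters $c,C$ denote positive constants that do not depend on $n$.

### 3.1 The CNN rule

A *dataset* is a list of $n$ points of $\mathbb R^d$ with labels in $\{-1,1\}$, in which repeated points have equal labels. The *store* predicts at $x$ the label of the nearest stored point. Ties go to the point stored first, and the empty store misclassifies everything.

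**Definition 3.1.** The CNN rule starts with an empty store. In each *pass* it examines the points in the given order and immediately stores each misclassified point. We write $T$ for the number of passes in which some point is stored.

We represent a uniformly random order by independent uniform *phases* $s_x\in(0,1)$. The point $x$ is examined at times $s_x,1+s_x,2+s_x,\dots$, so pass $j$ is the time interval $(j-1,j)$. Shuffling an i.i.d. sample does not change its law, so this representation covers i.i.d. data.

### 3.2 Data distribution

For a distribution $\mathcal D$ of $(X,Y)$, let $\mu$ be the law of $X$ and $\eta(x)=\mathbb P(Y=1\mid X=x)$. We assume that atoms of $\mu$ have deterministic labels. We write $T_n$ for $T$ on $n$ i.i.d. samples.

**Definition 3.2.** $\mathcal D$ has *overlap* if there are a ball $V$ and $c>0$ such that, on $V$, $\mu$ has a density in $[c,1/c]$ and $c\le\eta\le1-c$.

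**Definition 3.3.** $\mathcal D$ is *$\kappa$-regular* if $\mu$ is supported on a finite union $\Omega$ of pairwise disjoint closed unit cubes and has a density in $[1/\kappa,\kappa]$ on $\Omega$.

### 3.3 Chains

All our upper bounds start from the following lemma, proved in Appendix A.

**Lemma 3.4.** *If $T\ge2$, there are data points $z_1,\dots,z_m$ with $m\ge T-1$, stored at times $\tau_1<\dots<\tau_m$, such that:*

*(1) $1<\tau_1<2$, $\tau_m>T-1$, and $\tau_{k+1}-\tau_k<1$.*

*(2) The labels of $z_1,\dots,z_m$ alternate.*

*(3) Throughout $(\tau_k,\tau_{k+1})$, the nearest stored point to $z_{k+1}$ is $z_k$. In particular, $B(z_{k+1},|z_{k+1}-z_k|)$ contains no point stored before $\tau_{k+1}$.*

We call $z_1,\dots,z_m$ the *chain*, and $(\tau_k,\tau_{k+1})$ its $k$-th *period*.

## 4 Number of passes on the line

In this section, we bound the number of passes for arbitrary one-dimensional data.

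**Theorem 4.1.** *There is an absolute constant $C$ such that every dataset of $n\ge16$ points in $\mathbb R$, in uniformly random order, satisfies*
$$\mathbb ET\le C\frac{\ln n}{\ln\ln n}.$$
*Hence the same bound holds for $\mathbb ET_n$ under every distribution on the line.*

**Proof Idea.** *The chain lives in nested gaps between stored points. Unstored points have no influence on the run, so an interval is unlikely to stay unstored if its points are often misclassified. It follows that after $O(\ln n/\ln\ln n)$ passes, one label has only $O(\ln^{3/2}n)$ points left in the gap. Further passes then produce a proportionally long monotone subsequence among the phases of these few points. The proof is in Appendix B.*

## 5 Nearly linear number of passes in the plane

The preceding proof uses the fact that a gap contains at most one change of prediction. In the plane, two stored points can correctly classify an arbitrarily long alternating chain.

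**Theorem 5.1.** *There is an absolute constant $c>0$ such that the following hold in $\mathbb R^2$, and therefore in every $\mathbb R^d$ with $d\ge2$.*

*(1) For each large $n$, some linearly separable dataset of size $n$ has $\mathbb ET\ge cn$ under a uniformly random order.*

*(2) For each large $n$, some linearly separable distribution has $\mathbb ET_n\ge cn/\ln^2n$.*

*(3) There is one distribution, with countable support and Bayes risk zero, such that $\mathbb ET_n\ge cn/\ln^4n$ for all large $n$.*

**Proof Idea.** *Two heavy points near the origin have the horizontal axis as their bisector. Alternately labeled points approach the origin geometrically, on alternating sides of the axis. Storing one of them spoils the prediction at the next one and at no other. The proof is in Appendix C.*

## 6 Lower bound for overlapping classes

The examples of Section 5 are specially designed. We now show that an unbounded number of passes is needed under any overlap.

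**Theorem 6.1.** *If $\mathcal D$ has overlap, there is $c>0$ such that, with probability tending to one,*
$$T_n\ge c\frac{\ln n}{\ln\ln n}\quad\text{if }d=1,\qquad\qquad T_n\ge c\ln n\quad\text{if }d\ge2.$$

**Proof Idea.** *We give a local pattern that forces $m/2$ passes regardless of the rest of the sample. At a given location it has probability $m^{-O(m)}$ when $d=1$ and $e^{-O(m)}$ when $d\ge2$. There are $n^{1-o(1)}$ disjoint locations. The proof is in Appendix E.*

Together with Theorem 4.1, this determines the order on the line.

**Corollary 6.2.** *Every distribution on the line with overlap has $\mathbb ET_n=\Theta(\ln n/\ln\ln n)$.*

## 7 Logarithmic number of passes in higher dimensions

In this section, we match Theorem 6.1 for two families of distributions.

### 7.1 Weak noise

**Theorem 7.1.** *For all $d$ and $\kappa$ there is $p_0>0$ with the following property. Let $\mathcal D$ be $\kappa$-regular and let $0<p\le p_0$. Suppose each cube of $\Omega$ has a clean label, which is flipped at $x$ with probability $q(x)\in[p,\kappa p]$. Then $\mathbb ET_n\le\ln n+3$ for all large $n$.*

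**Proof Idea.** *Every second point of the chain is a flipped point that survived the first pass. Such a point arrived where the prediction was flipped, and a clean point arriving there would have been stored. By packing, few clean points are stored, so far fewer flipped points survive. The survivors are too sparse to support a long chain. The proof is in Appendix F.*

### 7.2 Strong noise

When $\eta$ is near $1/2$, about half of the sample survives the first pass, and the survivors are no longer sparse.

**Theorem 7.2.** *For all $d$ and $\kappa$ there are $\epsilon,C>0$ such that every $\kappa$-regular distribution with $|\eta-1/2|\le\epsilon$ on $\Omega$ has $\mathbb ET_n\le C\ln n$ for all large $n$. No continuity of $\eta$ is required.*

**Proof Idea.** *Read backward, the chain always moves to the nearest unvisited point among the chain and the first-pass store. If $\eta=1/2$, stored and unstored points have the same intensity, so we can count chains as greedy walks in one Poisson process. Each starting point has only one greedy walk. The expected number of chains therefore does not grow with their length, and the alternation of labels makes it decay exponentially. The proof is in Appendix G.*

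Both families have overlap, so Theorem 6.1 applies.

**Corollary 7.3.** *If $d\ge2$, then $\mathbb ET_n=\Theta(\ln n)$ under the assumptions of either Theorem 7.1 or Theorem 7.2.*

**Remark 7.4.** The constants $p_0$ and $\epsilon$ given by our proofs are small, and the two ranges do not meet. We expect the following statement, but do not prove it.

**Conjecture 7.5.** If $X$ is uniform on $[0,1]^d$ and $\eta$ is any constant in $(0,1)$, then $\mathbb ET_n=O(\ln n)$.

## 8 Conclusion

The answer to Hart's question changes sharply between dimensions one and two. On the line, the expected number of passes is $O(\ln n/\ln\ln n)$ for every distribution, and any overlap attains this order. In higher dimensions the worst case is $n^{1-o(1)}$. There, overlap forces order $\ln n$ passes, and this order is exact in the two regimes of Section 7.

**Limitation and future work.** For $d\ge2$, we have no logarithmic upper bound at intermediate noise, or for noiseless classes that meet along a smooth boundary. The worst case over distributions is located only between $n/\ln^2n$ and $n$. Our constants in Sections 6 and 7 depend on the dimension.

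## Appendix A. Proof of Lemma 3.4

Let $z$ be stored at time $\tau>1$, and let $z'$ be its nearest stored point just before $\tau$. Their labels differ. Since the store only grows, $z'$ is the nearest stored point to $z$ at all times between its own insertion and $\tau$. But $z$ was correctly classified at time $\tau-1$. Hence $z'$ was stored during $(\tau-1,\tau)$.

Start from a point stored in pass $T$, and repeat this step until the storing time falls in $(1,2)$. Listing the points by storing time gives (1), (2) and (3). Finally, $T-1<\tau_m<m+1$ gives $m\ge T-1$. ∎

## Appendix B. Proof of Theorem 4.1

We may assume that $n$ is large. Set
$$L=4\ln n,\qquad K=\lceil L^{3/2}\rceil,\qquad h=\lceil 3L/\ln L\rceil,\qquad j^*=6h+5.$$
We prove $\mathbb P(T\ge14h+7)\le2/n$. Since $T\le n$, this implies the theorem.

A *gap* is a connected component of the complement of the current store. If the store is nonempty, the prediction on a gap is determined by its endpoints and changes at most once.

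### B.1 Intervals that stay unstored

For a data point $x$, let $a_j(x)$ be the Lebesgue measure of the times in pass $j$ at which the store classifies $x$ correctly.

**Lemma B.1.** *With probability at least $1-1/n$, the following holds for every $j\le n$ and every interval $I$ containing no point stored by time $j$:*
$$\prod_{x\in I}a_j(x)\ge e^{-L},\qquad\text{and therefore}\qquad\sum_{x\in I}(1-a_j(x))\le L.\tag{1}$$
*Here $x$ ranges over the data points in $I$.*

*Proof.* Intervals cut out at most $n^2$ nonempty sets $J$ of data points. Fix $J$ and $j$. Let $a'_j(x)$ be the analogue of $a_j(x)$ for the run with $J$ deleted. It depends only on the phases outside $J$.

If no point of $J$ is stored by time $j$, the two runs agree until then. In that case $a_j=a'_j$, and the run without $J$ classifies each $x\in J$ correctly at time $j-1+s_x$. Given the phases outside $J$, the last event has probability $\prod_{x\in J}a'_j(x)$. So $(J,j)$ violates the product bound with probability at most $e^{-L}=n^{-4}$, and a union bound applies. The sum bound follows from $1-a\le-\ln a$. ∎

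The sum in (1) is the number of misclassified points in $I$, averaged over pass $j$. From now on, assume the conclusion of Lemma B.1 and $T\ge14h+7$.

### B.2 Shape of the chain

Let $I_k$ be the convex hull of $z_k,\dots,z_m$. A copy of a stored point is never stored. By Lemma 3.4(3), the closed segment from $z_l$ to $z_{l+1}$ therefore contains no point stored before $\tau_l$. Consequently,
$$I_k\text{ contains no point stored before }\tau_k.\tag{2}$$

Call $k\le m-2$ *straight* if $z_{k+1}$ lies between $z_k$ and $z_{k+2}$, and *turning* otherwise. By (2), $z_k\notin I_{k+1}$ and $z_{k+1}\notin I_{k+2}$. So for turning $k$, the interval $I_{k+2}$ lies strictly between $z_k$ and $z_{k+1}$. By Lemma 3.4(3), that whole segment receives the label of $z_k$ during the $k$-th period.

### B.3 One label becomes rare

Let $G$ be the gap containing $z_m$ at time $j^*$.

**Lemma B.2.** *One of the two labels has fewer than $K$ data points in $G$.*

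*Proof.* Suppose both labels have at least $K$. Let $G_1\supseteq G$ be the gap containing $z_m$ at time $1$. By (2), it contains the whole chain.

**Part One: there are few straight indices.** Call a time in pass 1 *good* if fewer than $K/2$ points of $G$ are misclassified. By (1), the other times have measure at most $2L/K\le L^{-1/3}$.

For any two good times, some positive point and some negative point of $G$ are correctly classified at both. So at every good time, the single change of prediction on $G_1$ occurs inside $G$, and it always has the same orientation. The prediction on $G_1\setminus G$ is thus the same function at all good times.

Call a data point of $G_1\setminus G$ *exceptional* if its label disagrees with this function. An exceptional point has $a_1(x)\le L^{-1/3}$. By the product bound for $G_1$, there are at most $3L/\ln L\le h$ exceptional points.

Suppose $k$ is straight and $\tau_{k+2}<j^*$. Then $z_k,z_{k+1},z_{k+2}$ lie in $G_1\setminus G$, and their labels change twice from left to right. One of them is exceptional. So there are at most $3h$ such indices.

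**Part Two: a pass with only turning indices.** Each period meets at most two passes. Hence some pass $j\in\{3,\dots,6h+3\}$ meets no period of the indices just counted.

Since $\tau_1<2$ and $\tau_m>j^*$, the periods cover pass $j$ except for finitely many instants. If the $k$-th period meets pass $j$, then $z_{k+2}$ exists and $\tau_{k+2}<j+2\le j^*$. So $k$ is turning. Then $z_m$, and with it all of $G$, lies between $z_k$ and $z_{k+1}$.

At almost every time of pass $j$, a single label is therefore predicted on $G$. At least $K>L$ points of $G$ are misclassified at those times, contradicting (1). ∎

### B.4 A monotone subsequence of phases

By symmetry, suppose that $G$ has fewer than $K$ positive points. Let $x$ be the last negative point of the chain. It is stored at a time $\tau>T-2>j^*$, and $x\in G$ by (2).

Put $t_i=s_x+i$, and call $(t_i,t_{i+1})$ *cycle $i$*. We use only cycles with $i\ge j^*$ and $t_{i+1}\le\tau$. There are at least $T-2-j^*\ge8h$ of them, and $x$ is predicted negative at the start of each. Within a cycle, points are examined in increasing order of
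$$\phi(u)=(s_u-s_x)\bmod1.$$

A *pivot* is a point that is stored while it lies in the gap of $x$. Let $w_i$ be the first positive pivot of cycle $i$, if there is one. By (2), all chain points before $x$ are pivots. Any two consecutive cycles contain the storing times of two consecutive chain points, and one of these is positive. So $w_i$ exists for at least $4h$ cycles.

From $t_i$ until $w_i$ is stored, all pivots are negative. This gives the following observation.

**(O)** During that time, the points of the gap of $x$ that are predicted negative form an interval containing $x$. They stay predicted negative for as long as they stay in the gap.

Say that $w_i$ has *type I* if it is predicted negative at time $t_i$, and *type II* otherwise.

**Lemma B.3.** *If $i<j$, and $w_i,w_j$ have the same type and lie on the same side of $x$, then $\phi(w_i)<\phi(w_j)$.*

*Proof.* The point $w_j$ lies strictly between $x$ and $w_i$, and it stays in the gap of $x$ throughout cycle $i$. Suppose $\phi(w_j)<\phi(w_i)$. Then $w_j$ is examined in cycle $i$ before $w_i$ is stored. We show that it is predicted negative at that moment. It would then be stored in cycle $i$, a contradiction.

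*Type I.* Both $x$ and $w_i$ are predicted negative at time $t_i$. So is $w_j$, and (O) applies.

*Type II.* The prediction at $w_j$ changes during cycle $j$ before $w_j$ is stored. So the first pivot $v$ of cycle $j$ is negative and has $\phi(v)<\phi(w_j)$. At time $t_j$, both $v$ and $w_j$ are predicted positive, so they lie on the same side of $x$. Since $w_j$ is still in the gap of $x$ after $v$ is stored, it lies between $x$ and $v$.

In cycle $i$, the point $v$ lies in the gap of $x$, is examined before $w_j$, and is not stored. It is thus predicted negative at its examination. By (O), $w_j$ is predicted negative from then until $w_i$ is stored. ∎

There are two sides and two types, so some $h$ of the points $w_i$ share both. They lie in $G$. Hence they are among the $K$ nearest points to $x$ on that side that have the opposite label. Their values of $\phi$ increase as their distances to $x$ decrease.

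For a fixed data point $x$ and a fixed side, this list of at most $K$ points does not depend on the phases. Its values of $\phi$ are independent and uniform. The probability that it contains such a subsequence is at most
$$\binom Kh\frac1{h!}\le\Big(\frac{e^2K}{h^2}\Big)^h\le L^{-h/3}\le n^{-4}.$$
There are $2n$ choices of point and side. Hence $\mathbb P(T\ge14h+7)\le1/n+2n^{-3}\le2/n$. ∎

## Appendix C. Proof of Theorem 5.1

### C.1 The configuration

Let $\rho=3/5$ and $m\ge0$. The configuration $Z_m$ consists of:

- $a_\pm=(0,\pm\rho^m/200)$, with labels $\pm1$;
- $z_0=(1,1/100)$, with label $-1$;
- $z_k=\rho^k\,(1,(-1)^{k+1}/20)$, with label $(-1)^{k+1}$, for $1\le k\le m$.

The label of each point $(u,v)$ is the sign of $v-u/40$, so $Z_m$ is linearly separable.

**Lemma C.1.** *If the store is $\{a_+,a_-,z_0,\dots,z_{k-1}\}$ with $0\le k\le m$, then $z_k$ is the only misclassified point of $Z_m$.*

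*Proof.* The pair $a_\pm$ predicts the sign of the second coordinate. This is wrong only at $z_0$, which settles $k=0$.

For $k\ge1$, measure distances in units of $\rho^{k-1}$. The point $z_k$ is within $0.48$ of $z_{k-1}$ and at least $0.6$ from every other stored point. So it is misclassified. Each $z_l$ with $l>k$ is within $0.4$ of $a_\pm$ and at least $0.64$ from $z_0,\dots,z_{k-1}$. So it is classified by $a_\pm$, correctly. ∎

Thus, if both $a_\pm$ are stored before any $z_k$ is examined, the points $z_k$ are stored in the order of their indices.

**Lemma C.2.** *Suppose $m<n$, and each of $z_0,\dots,z_m$ has probability $w$ with $nw\ge3\ln n$. Let $\ell=\lceil e^2nw\rceil$. With probability at least $1-2n^{-2}$, an i.i.d. sample of size $n$ contains every $z_k$, and contains no $z_k,z_{k+1},\dots,z_{k+\ell-1}$ as a subsequence.*

*Proof.* The two failure probabilities are at most $ne^{-nw}$ and $n\binom n\ell w^\ell\le ne^{-\ell}$. ∎

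If this event holds and both $a_\pm$ are stored first, then all the $z_k$ are stored, fewer than $\ell$ in each pass. Hence $T_n\ge(m+1)/\ell$.

### C.2 The three bounds

**Part One.** Let $m=\lfloor n/3\rfloor$. Take each $z_k$ once, and divide the remaining points as evenly as possible between copies of $a_+$ and $a_-$. For large $n$, the first two points of the order are one copy of each with probability at least $1/5$.

Given this event, the relative order of the $z_k$ is uniform. Each $k$ for which $z_{k+1}$ precedes $z_k$ costs a new pass. Therefore $\mathbb ET\ge m/10$, which proves (1).

**Part Two.** Let $\mathcal D_m$ give mass $1/4$ to each of $a_\pm$ and spread mass $1/2$ evenly over $z_0,\dots,z_m$. Take $m+1=\lfloor n/(6\ln n)\rfloor$. Then $3\ln n\le nw\le4\ln n$ for large $n$. The first two samples are $a_+$ and $a_-$, in some order, with probability $1/8$. Lemma C.2 now gives (2).

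**Part Three.** For $j\ge1$, let $m_j+1=\lceil2^j/(20j^3)\rceil$. Component $j$ is $\mathcal D_{m_j}$ translated by $(0,H_j)$, and it has weight $1/(j(j+1))$. We choose $H_1<H_2<\cdots$ so that:

(a) different components are at distance greater than $2$, which exceeds the diameter of each;

(b) the two points $a_\pm$ of a component rank all atoms outside that component in the same order by distance.

This can be done inductively. The atoms of $Z_m$ have distinct heights. Seen from a sufficiently distant point of the vertical axis, a finite set with distinct heights is ranked by height. Take $H_j$ so large that this applies to the earlier components seen from the points $a_\pm$ of component $j$, and to component $j$ seen from every earlier $a_\pm$. Also require that, from every earlier $a_\pm$, component $j$ is farther than all components before it.

Let $2^j\le n<2^{j+1}$ with $j$ large. Each $z_k$ of component $j$ has a probability $w$ with $9j\le nw\le21j$.

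Regard the sample as the start of an infinite i.i.d. sequence. When the first point of component $j$ arrives, (b) shows that at least one of its $a_\pm$ is misclassified. With conditional probability at least $1/4$, such a point arrives and is stored. With conditional probability $1/4$, the next arrival in the component is the other one, which is stored by (a). From then on, the predictions on the component depend only on its own stored points.

By Lemma C.2, with probability at least $1/16-2n^{-2}$ we have $T_n\ge(m_j+1)/\ell\ge cn/\ln^4n$. This proves (3). ∎

## Appendix D. Tools for noisy distributions

**Poisson samples.** In Appendices E–G, the sample size is Poisson with mean $n$. Conditioning on size $n$, which has probability at least $1/(e\sqrt n)$, recovers the i.i.d. sample. So an event of probability $\delta$ in the Poisson model has probability at most $e\sqrt n\,\delta$ in the i.i.d. model.

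We use the multivariate Mecke formula [16, Chapter 4]. For a Poisson process $\Pi$ with finite nonatomic intensity $\Lambda$ and a measurable $F\ge0$,
$$\mathbb E\sum_{u_1,\dots,u_k\in\Pi\text{ distinct}}F(u,\Pi)=\int\mathbb E\,F\big(u,\Pi\cup\{u_1,\dots,u_k\}\big)\,\Lambda^k(du).$$

**Forced points.** Let $0\le p(x)\le\min\{\eta(x),1-\eta(x)\}$. Give each sample point $x$ an independent mark, and generate its label when it is first examined. Below, $g$ is the prediction at $x$ at that moment, with $g=1$ if the store is empty.

| Mark | Probability | Label |
|---|---|---|
| disagree | $p(x)$ | $-g$ |
| agree | $p(x)$ | $g$ |
| $+1$ | $\eta(x)-p(x)$ | $+1$ |
| $-1$ | $1-\eta(x)-p(x)$ | $-1$ |

Given all positions, all phases and the earlier marks, the label is $+1$ with probability $\eta(x)$. So the labeled sample has the correct law.

We call the points marked *disagree* the *forced* points. They form a Poisson process with intensity $np(x)\mu(dx)$, and all of them are stored in pass 1. Deleting marked points that are not stored in pass 1 does not change the stores of that pass.

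## Appendix E. Proof of Theorem 6.1

Let $V$ and $c$ be as in Definition 3.2. Take $p=c/2$ on $V$ and $p=0$ elsewhere, so that every mark has probability at least $c/2$ on $V$. Measure lengths in units of $n^{-1/d}$. The intensity of the sample on $V$ then lies between two positive constants.

### E.1 The pattern for $d=1$

Let $m$ be even. The pattern occupies an interval of length $3$. It has exactly $m$ points $x_1<\dots<x_m$, all in the middle third. The points $x_1,x_2$ are marked *disagree* and the others *agree*. The phases increase along
$$x_1,x_3,\dots,x_{m-1},x_2,x_4,\dots,x_m.$$
In a given interval, this has probability at least $e^{-Cm}/(m!)^2$.

The point $x_1$ is stored with some label $y$. After that, outside points do not affect the predictions in the middle third. All odd points get label $y$. Then $x_2$ is stored with label $-y$, and all even points get label $-y$.

Suppose that exactly $x_1,\dots,x_{2j-2}$ are stored when pass $j$ begins, where $2\le j\le m/2$. The first remaining point to be examined is $x_{2j-1}$. It is misclassified and stored, and this makes the other odd points correct. Next $x_{2j}$ is stored, and this makes the other even points correct. By induction, $T\ge m/2$.

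### E.2 The pattern for $d\ge2$

The pattern occupies the box $[-5,m+5]\times[-5,5]^{d-1}$. It has one point within $0.01$ of each position below, and no other points. Here $0\le k\le m$, $\sigma=\pm1$, and coordinates after the second are zero.

| Point | Position | Mark | Phase |
|---|---|---|---|
| anchor | $(k,3.2\sigma)$ | disagree | $(0,1/4)$ |
| guard | $(k,3\sigma)$ | $\sigma$ | $(1/4,1/2)$ |
| $z_0$ | $(0,1/2)$ | $-1$ | $(1/2,3/4)$ |
| $z_k$, $k\ge2$ even | $(k,-1/2)$ | $-1$ | $(1/2,3/4)$ |
| $z_k$, $k$ odd | $(k,1/2)$ | $+1$ | $(3/4,1)$ |

In a given box, this has probability at least $e^{-Cm}$.

All anchors are stored. When a guard is first examined, its nearest stored point is its own anchor. So by time $1/2$, either the guard is stored or its anchor has label $\sigma$.

Let $z_k$ lie on side $\sigma$ of the first axis, and consider the stored points other than $z_0,\dots,z_m$.

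- If its guard is stored, the guard is within $2.52$ of $z_k$, and every anchor is at least $2.68$ away.
- Otherwise its anchor has label $\sigma$ and is within $2.72$.

All other anchors, all guards on the other side, and all points outside the box are more than $2.85$ away. Thus, from time $1/2$ on, the nearest of these stored points has label $\sigma$, and its distance lies in $[2.48,2.72]$.

While no $z_k$ is stored, $z_0$ is therefore the only misclassified one. Now suppose that exactly $z_0,\dots,z_k$ are stored. The nearest stored point to both $z_{k+1}$ and $z_{k+2}$ is $z_k$, at distances below $1.44$ and $2.26$. So $z_{k+1}$ is misclassified and $z_{k+2}$ is correct. All later points are at least $2.98$ from $z_0,\dots,z_k$, so they are correct.

The $z_k$ are thus stored in order. For odd $k$, the phase of $z_{k+1}$ is smaller than that of $z_k$, so a new pass is needed. Hence $T\ge m/2$.

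### E.3 Occurrence of the pattern

Take an even $m$ close to $c'\ln n/\ln\ln n$ if $d=1$, and close to $c'\ln n$ if $d\ge2$. For small $c'$, the pattern has probability at least $n^{-1/2}$ at a given location.

The ball $V$ contains $\Omega(n/\ln n)$ disjoint locations, and the marked processes in them are independent. So for large $n$, the pattern is absent with probability at most $\exp(-n^{1/3})$. By Appendix D, this probability also tends to zero in the i.i.d. model. ∎

## Appendix F. Proof of Theorem 7.1

Use the marks of Appendix D with the constant function $p$. Set
$$\theta=\tfrac12(6\sqrt d+3)^{-d},\qquad A=\ln(e3^d)+4.$$
Choose $M\ge\kappa$ with $2e^{-\theta M/\kappa}\le e^{-A}$. The constants $C_i$ below depend only on $d$ and $\kappa$.

For large $n$, divide the cubes of $\Omega$ into congruent closed subcubes, called *blocks*, whose volume $v$ satisfies $M\le npv\le2^dM$. There are at most $n$ blocks. Two blocks are adjacent if they touch.

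A block is *empty* if it contains no forced point. A sample point is *hidden* if its label is flipped and it is not stored in pass 1.

### F.1 Empty blocks and hidden points are rare

**Lemma F.1.** *Let $p\le p_0(d,\kappa)$ and let $n$ be large. A fixed set $W$ of $b$ blocks has at least $\theta b$ empty blocks, or at least $\theta b$ hidden points, with probability at most $4e^{-Ab}$.*

*Proof.* **Part One: empty blocks.** Blocks are empty independently, each with probability at most $e^{-M/\kappa}$. So at least $\theta b$ are empty with probability at most $2^be^{-\theta bM/\kappa}\le e^{-Ab}$.

**Part Two: stored clean points.** Define $r$ by $n\operatorname{vol}B(0,r)=p^{-1/2}$. For small $p$, $r$ is at most the side of a block. For large $n$, it is less than the distance between different cubes. Call a clean point *near* if a flipped point lies within distance $r$ of it, and *far* otherwise.

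A far point is at distance greater than $r$ from every point with the opposite label. If it is stored, it is therefore at distance greater than $r$ from all points stored before it. The balls of radius $r/2$ around stored far points are thus disjoint. By comparing volumes, each block has at most $4^dvn\sqrt p\le8^dM/\sqrt p$ stored far points.

For the near points, we use that a Poisson variable is at least $t$ with probability at most $e^{-t}$, whenever $t$ is at least $e^2$ times its mean.

The number of flipped points in $W$ and the adjacent blocks is Poisson with mean at most $6^d\kappa^2Mb$. So it is at most $C_1b$, except with probability $e^{-Ab}$. The clean points form a Poisson process independent of the flipped points. Given at most $C_1b$ such flipped points, the number of near points in $W$ is Poisson with mean at most $\kappa C_1b/\sqrt p$. So it is at most $C_2b/\sqrt p$, except with probability $e^{-Ab}$.

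Altogether, except with probability $2e^{-Ab}$, at most $C_3b/\sqrt p$ clean points of $W$ are stored.

**Part Three: hidden points.** List, in order, the points of $W$ at which the first-pass prediction is the flipped label. Each listed point is either hidden or a stored clean point, and every hidden point of $W$ is listed. Given all positions, all phases and the earlier labels, a listed point is hidden with probability at most $\kappa p$.

Put $h=\lceil\theta b\rceil$ and $N=h+\lfloor C_3b/\sqrt p\rfloor$. If the bound of Part Two holds and $W$ has at least $h$ hidden points, then at least $h$ of the first $N$ entries are hidden. This has probability at most
$$\binom Nh(\kappa p)^h\le(C_4\sqrt p)^h\le e^{-Ab},$$
provided that $p_0$ is small enough. ∎

In a graph of maximum degree $D$, at most $(eD)^b$ connected sets of size $b$ contain a given vertex [4]. Let $b_0=\lceil\ln n\rceil$. By Lemma F.1, except with probability $\sum_{b\ge b_0}4ne^{-4b}\le5n^{-3}$, we have:

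**(P)** Every connected set of $b\ge b_0$ blocks has fewer than $\theta b$ empty blocks and fewer than $\theta b$ hidden points.

### F.2 The chain is short

Assume (P), and assume that the chain has $m\ge2$ points. By Lemma 3.4, each ball $B(z_{k+1},|z_{k+1}-z_k|)$ contains no forced point.

If $z_k$ and $z_{k+1}$ were in different cubes, the radius of this ball would be bounded below independently of $n$. For large $n$ it would contain a connected set of $b_0$ empty blocks, contradicting (P). So the chain lies in one cube. Its points are alternately clean and flipped, and the flipped ones are hidden.

Let $W$ be the connected set of blocks that meet the polygonal path through $z_1,\dots,z_m$. Call a block *bad* if it is empty or contains a hidden point. Let $\Delta$ be the diameter of a block.

We claim that every point $u$ of a segment $[z_k,z_{k+1}]$ is within $3\Delta$ of a bad block of $W$.

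- If the segment has length at most $3\Delta$, take the block of its hidden endpoint.
- Otherwise, choose $u'$ on the segment with $|u-u'|\le2\Delta$ and $|u'-z_k|\ge2\Delta$. The block of $u'$ lies inside $B(z_{k+1},|z_{k+1}-z_k|)$, so it is empty.

At most $(6\sqrt d+3)^d=1/(2\theta)$ blocks come within $3\Delta$ of a given block. Hence $W$ has at least $2\theta|W|$ bad blocks, and (P) forces $|W|<b_0$.

Extend $W$ to a connected set of exactly $b_0$ blocks. By (P), $\lfloor m/2\rfloor<\theta b_0$. Therefore $m\le b_0$ and $T\le m+1\le\ln n+2$.

By Appendix D, $\mathbb P(T_n>\ln n+2)\le5e\,n^{-5/2}$. Since $T_n\le n$, the theorem follows. ∎

## Appendix G. Proof of Theorem 7.2

### G.1 The greedy walk

Let $\lambda$ be a measure on $\Omega$ whose density lies in $[\alpha,\kappa^2\alpha]$ for some $\alpha\ge21$. Take a Poisson process with intensity $\lambda$ and a starting point $y_0\in\Omega$. The *greedy walk* moves from $y_{k-1}$ to the nearest unvisited point $y_k$ of the process. Let $E_m$ be the event that it makes $m$ steps. Write
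$$B_k=B(y_{k-1},|y_k-y_{k-1}|),\qquad U_k=B_1\cup\dots\cup B_k,\qquad U_0=\emptyset.$$

Call a sequence $(y_0,\dots,y_m)$ *greedy* if $y_k\notin U_{k-1}$ for $1\le k\le m$. By the Mecke formula, the law of $(y_1,\dots,y_m)$ on $E_m$ is
$$\mathbf 1\{y\text{ is greedy}\}\,e^{-\lambda(U_m)}\,\lambda(dy_1)\cdots\lambda(dy_m).\tag{3}$$
The same formula shows that, given the first $k$ steps, the unvisited points form a Poisson process with intensity $\lambda$ on $\Omega\setminus U_k$.

**Lemma G.1.** *Let each $h_k:\Omega\to[0,\infty)$ be a bounded measurable function determined by $y_0,\dots,y_{k-1}$. Then*
$$\mathbb E\Big[\mathbf 1_{E_m}\prod_{k=1}^mh_k(y_k)\exp\Big(-\int_{B_k\setminus U_{k-1}}(h_k-1)\,d\lambda\Big)\Big]\le1.$$

*Proof.* Given the past, $y_k$ has the law $e^{-\lambda(B_k\setminus U_{k-1})}\lambda(dy_k)$ on $\Omega\setminus U_{k-1}$. Multiplying by the $k$-th factor gives the corresponding law for the intensity $h_k\lambda$, whose total mass is at most one. Integrate out $y_m,\dots,y_1$ in turn. ∎

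The next lemma says that the walk is unlikely to alternate between the colors of a fixed coloring.

**Lemma G.2.** *There is $\beta=\beta(d,\kappa)\in(0,1)$ such that, for every measurable $g:\Omega\to\{-1,1\}$, every $\sigma=\pm1$ and every $m\ge40$,*
$$\mathbb P\Big(E_m,\ \#\{1\le k\le m:g(y_k)\ne\sigma(-1)^k\}\le\beta m\Big)\le4e^{-\beta m}.$$

*Proof.* Divide $\Omega$ into congruent cubical blocks whose volume $v$ satisfies $21\le\alpha v\le21\cdot2^d$. Let $\Delta$ be their diameter. A block $Q$ is *spent at step $k$* if $\lambda(Q\setminus U_k)<1$. An index $k\ge1$ is *fresh* if the block of $y_k$ is not spent at step $k$.

**Part One: most indices are fresh.** Lemma G.1 with $h_k\equiv1/2$ and Markov's inequality give
$$\mathbb P(E_m,\ \lambda(U_m)>2m)\le(2/e)^m.$$
Let $R$ be the number of blocks spent at step $m$. Each has mass more than $20$ inside $U_m$. So $\lambda(U_m)\le2m$ implies $R\le m/10$.

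Let $V$ count the indices $k\le m$ for which the block of $y_k$ was already spent at step $k-1$. Apply Lemma G.1 with $h_k=e$ on the blocks spent at step $k-1$, and $h_k=1$ elsewhere. The sets $B_k\setminus U_{k-1}$ are disjoint, and a spent block has unexplored mass below one. Hence $\mathbb E[\mathbf 1_{E_m}e^{V-(e-1)R}]\le1$, and
$$\mathbb P(E_m,\ V>m/4,\ R\le m/10)\le e^{-m/20}.$$

If $k$ is not fresh, then either it is counted by $V$ or its block becomes spent exactly at step $k$. Outside the two events above, at most $V+R\le0.35m$ indices are not fresh. Then at least $0.6m$ indices in $\{1,\dots,m-2\}$ are fresh, and at least $0.3m$ of them have the same parity.

**Part Two: a fresh index often breaks the alternation.** Let $k$ be fresh, with $y_k\in Q$, and condition on the first $k$ steps. There is a set $F\subseteq Q\setminus U_k$ on which $g$ is constant and with $\lambda(F)\ge1/2$.

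Consider the event that exactly two unvisited points lie within distance $2\Delta$ of $y_k$, and that both lie in $F$. Its probability is at least
$$\tfrac18e^{-\lambda(B(y_k,2\Delta))}\ge\delta,$$
for some $\delta=\delta(d,\kappa)\in(0,1)$. On this event the walk visits one of the two points next. The other is then within $\Delta$, and all remaining points are farther. So $g(y_{k+1})=g(y_{k+2})$, which we call a *success*. A success produces a mismatch at $k+1$ or $k+2$.

Fix a parity. The outcome at a fresh index of that parity is known by the next such index, and different successes produce different mismatches. The successes therefore stochastically dominate independent trials with success probability $\delta$. By the Chernoff bound, the probability that there are $\lceil0.3m\rceil$ such indices and that the first $\lceil0.3m\rceil$ give at most $0.15\delta m$ successes is at most $e^{-0.3\delta m/8}$.

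Add the bounds for the two parities and the two bounds from Part One. The lemma follows with $\beta=\delta/30$. ∎

### G.2 Counting chains

Set $\gamma=\beta/2$ and $\theta=\gamma/(1+\gamma)$, so that $\theta/(1-\theta)=\gamma$. Choose $\epsilon>0$ so that $p=1/2-\epsilon$ satisfies
$$\frac{1-p}{p}\le e^{\gamma^2/4}.$$
Use the marks of Appendix D with this $p$. Call a sample point *early* if its phase is at most $\theta$, and *late* otherwise.

The late forced points have intensity $\lambda=p(1-\theta)n\mu$, which meets the assumptions of Section G.1 for large $n$. The early forced points have intensity $\gamma\lambda$. For $s\le\theta$, let $g_s$ be the prediction just before time $s$, with $g_s\equiv1$ if the store is empty. It depends only on the early marked points.

Let $m\ge40$, and suppose that $T\ge m+2$. List the last $m+1$ points of the chain in reverse order as $y_0,\dots,y_m$. By Lemma 3.4, for some $\sigma=\pm1$:

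(i) none of these points is stored in pass 1, and in particular none is forced;

(ii) the sequence is greedy, and $U_m$ contains no forced point;

(iii) $y_k$ has label $\sigma(-1)^k$.

We apply the Mecke formula to the marked sample to count tuples with these properties. If the inserted points satisfy (i), they do not affect pass 1. So we may compute $g_s$ without them. By (i) and (iii), an inserted point $y_k$ with phase $s\le\theta$ must satisfy $g_s(y_k)=\sigma(-1)^k$. Put
$$a_k=\frac1\theta\int_0^\theta\mathbf 1\{g_s(y_k)=\sigma(-1)^k\}\,ds.$$

Integrating over the mark and phase of $y_k$, for $k\ge1$, gives a factor of at most
$$(1-p)(1-\theta+\theta a_k)=(1-p)(1-\theta)(1+\gamma a_k).$$
The late forced points are independent of the early points, and they avoid $U_m$ with probability $e^{-\lambda(U_m)}$. The integral over $y_0$ contributes at most $n$. Comparing the remaining integral with (3), we obtain
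$$\mathbb P(T\ge m+2)\le2n\Big(\frac{1-p}{p}\Big)^m\sup_{y_0,\sigma}\mathbb E\Big[\mathbf 1_{E_m}\,\mathbf 1\{U_m\text{ has no early forced point}\}\prod_{k=1}^m(1+\gamma a_k)\Big].\tag{4}$$
On the right side, the greedy walk is independent of the early marked points. We split the expectation into two cases.

**Case 1: $\sum_k(1-a_k)\le\gamma m$.** This sum is the average over $s\in(0,\theta)$ of the number of mismatches for $g_s$. So for at least half of the values of $s$, there are at most $2\gamma m=\beta m$ mismatches.

Condition on the early points. By Lemma G.2, Fubini's theorem and Markov's inequality, this occurs together with $E_m$ with probability at most $8e^{-\beta m}$. The product in (4) is at most $e^{\gamma m}$. So this case contributes at most $8e^{-\gamma m}$.

**Case 2: $\sum_k(1-a_k)>\gamma m$.** Here the product is at most $e^{\gamma(1-\gamma)m}$. By independence and Lemma G.1 with $h_k\equiv1+\gamma$,
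$$\mathbb P(E_m,\ U_m\text{ has no early forced point})=\mathbb E\big[\mathbf 1_{E_m}e^{-\gamma\lambda(U_m)}\big]\le(1+\gamma)^{-m}.$$
Since $\ln(1+\gamma)\ge\gamma-\gamma^2/2$, this case contributes at most $e^{-\gamma^2m/2}$.

Substituting both cases in (4) gives $\mathbb P(T\ge m+2)\le18n\,e^{-\gamma^2m/4}$ in the Poisson model. By Appendix D,
$$\mathbb P(T_n\ge m+2)\le18e\,n^{3/2}e^{-\gamma^2m/4}.$$
Take $m=\lceil12\gamma^{-2}\ln n\rceil$. Since $T_n\le n$, we get $\mathbb ET_n\le m+2+18e\,n^{-1/2}$, which proves the theorem. ∎
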